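# Complete Integrability of the Intrinsic QR Vector Transport on the Stiefel Manifold, with Accelerated Methods for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector transport obtained by inverting the QR retraction on the Stiefel manifold $St(n,p)$ can lengthen tangent vectors, so conjugate gradient methods rescale it. We determine what it preserves instead. For every $m\le p$, it conserves all principal angles between the spans of the first $m$ columns of consecutive points. For $2\le p\le n$, repeated transport is completely integrable: modulo the orthogonal group, almost every orbit is a quasi-periodic motion on a finite union of tori. For $n\ge2p$, this reduced system has no further independent analytic invariant.

Damping turns the conservation laws into Lyapunov functions. This gives a feasible momentum method for the eigenvalue problem with no scaling and no line search. For a positive definite matrix with distinct eigenvalues, $p<n$, and any momentum in $(0,1)$, the method converges to the $p$ dominant eigenvectors from almost every starting pair. A suitable momentum gives the asymptotic Chebyshev rate. After a shift of the matrix, a polar variant has a nonasymptotic accelerated rate on an explicit ball. The radius of this ball is optimal and independent of the spectral gap, although the rate constant deteriorates near its boundary.

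**Keywords:** Riemannian optimization; Stiefel manifold; inverse retraction; vector transport; integrable map; acceleration

**MSC:** 37J70; 65F15; 65K05; 90C30

## 1. Introduction

Eigenvalue computations, Procrustes problems and electronic structure calculations all lead to problems of the form

$$\min_{X\in St(n,p)}f(X),\qquad St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I_p\}.\tag{1}$$

A conjugate gradient (CG) or momentum method for (1) must carry its last step to the new tangent space [2]. Parallel translation does this isometrically, but cheap substitutes often do not. Ring and Wirth [3] proved convergence of a Riemannian CG method when the transport is nonexpansive. Sato and Iwai [4] enforced that condition by scaling.

Zhu and Sato [5] replaced the transport by an inverse retraction. Mei [1] studied this construction for the QR retraction, whose inverse is computed by a triangular recursion [6]. Mei proved that the resulting *intrinsic vector transport* exists and is unique after a step of any length. The transport can therefore be iterated indefinitely. It violates the Ring–Wirth condition, however, and the convergence analysis in [1] uses its scaled version. This leaves two questions. Does the unscaled transport conserve anything, or can it accumulate momentum without bound? Can its own structure replace scaling in a convergence proof?

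Our answers involve integrable systems. Symes [7] identified the QR algorithm with the Toda flow. Moser and Veselov [8] found integrable second-order recurrences on Stiefel manifolds, which Fedorov and Jovanović [9] studied further. These recurrences are variational, and their theory rests on a symmetric Lagrange multiplier. The QR transport has a triangular multiplier and is not covered by that theory.

The main application is the symmetric eigenvalue problem, where the goal is a rate governed by the square root of the relative gap $\delta$. The momentum iteration of Xu et al. [10] has such a rate globally, but its parameter must locate the interval $[\lambda_{p+1},\lambda_p)$. A dynamic choice for a single vector is studied in [11]. The Riemannian method of Alimisis, Vary and Vandereycken [12] is proved to accelerate from starting points within distance $O(\delta^{3/4})$ of the solution.

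Our contributions are as follows.

(i) The intrinsic transport conserves all principal angles between the nested column spans of consecutive points. Its iterates are therefore bounded (Theorem 1).

(ii) For $2\le p\le n$, the transport is completely integrable modulo the orthogonal group. For $n\ge2p$, every analytic invariant of the reduced map depends on these angles (Theorem 2, the main result).

(iii) For a positive definite matrix with distinct eigenvalues and $p<n$, a damped version converges for every momentum in $(0,1)$ and every starting pair. It almost always finds the ordered dominant eigenvectors (Theorem 3).

(iv) For a suitably shifted matrix, the polar version has an accelerated nonasymptotic rate whenever $D_0=\|\sin\Theta_0\|_F^2<1$. Here $\Theta_0$ denotes the initial angles to the dominant subspace, and the rate constant is proportional to $1-D_0$. This replaces the radius $O(\delta^{3/4})$ by an absolute constant that cannot be increased (Theorem 4).

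Section 2 sets up the transport, and Section 3 proves its integrability. Section 4 derives the two methods, and Section 5 analyzes their convergence. Section 6 concludes.

## 2. Notation and Preliminaries

We write $X^{(m)}$ for the first $m$ columns of $X$, and $M[m]$ for the leading $m\times m$ submatrix of $M$. Let $\mathcal G$ be the set of real $p\times p$ matrices whose leading principal minors are all positive. If $R$ is upper triangular, then $(MR)[m]=M[m]R[m]$.

The tangent space at $X$ consists of the matrices $\xi$ for which $X^T\xi$ is skew-symmetric. The QR retraction is $R_X(\xi)=Q_f(X+\xi)$, where $Q_f$ is the orthonormal factor of the QR decomposition with positive diagonal. The next lemma is a global form of [1, Theorem 1].

**Lemma 1.** *A matrix $M$ lies in $\mathcal G$ if and only if $M=(I+\Omega)R^{-1}$, where $\Omega$ is skew-symmetric and $R$ is upper triangular with positive diagonal. The factors are unique and rational in $M$. Consequently, $R_X$ maps $T_XSt(n,p)$ bijectively onto $\{Y\in St(n,p)\mid X^TY\in\mathcal G\}$.*

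**Proof.** Such a product lies in $\mathcal G$ because $\det(I+\Omega[m])>0$.

Conversely, let $M\in\mathcal G$ and consider the linear map $R\mapsto MR+R^TM^T$ from upper triangular to symmetric matrices. Suppose that $R\ne0$ is in its kernel, and let $j$ index the first nonzero column of $R$. Then $M[j]R[j]$ is skew-symmetric and its first $j-1$ columns vanish, so it is zero. This forces $R[j]=0$, a contradiction. The map is therefore bijective, and exactly one $R$ makes $MR-I$ skew-symmetric. Taking leading minors shows that its diagonal is positive.

Finally, $Y=R_X(\xi)$ means that $\xi=YR-X$ for such a triangular $R$. This matrix is tangent exactly when $X^TYR-I$ is skew-symmetric. □

Since $\mathcal G$ is closed under transposition, the following map is defined on the whole tangent bundle.

**Definition 1.** *The intrinsic transport sends $(X,\xi)$ to $(Y,-R_Y^{-1}(X))$, where $Y=R_X(\xi)$.*

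The vector $R_Y^{-1}(X)$ is the transport of [1]. We reverse its sign, as in [5], so that it points forward.

Let $(X_k,\xi_k)$ be an orbit of this map. Then $X_{k\pm1}=R_{X_k}(\pm\xi_k)$. The matrices $X_k\pm\xi_k$ have the same Gram matrix $I+\xi_k^T\xi_k$, and hence the same triangular factor $R_k$. Therefore

$$X_{k+1}+X_{k-1}=X_kU_k,\qquad U_k=2R_k^{-1}\ \text{upper triangular}.\tag{2}$$

Thus each frame is the Gram–Schmidt orthonormalization of the sum of its two neighbors.

The matrix $M_k=X_k^TX_{k+1}$ determines the pair $(X_k,X_{k+1})$ up to an orthogonal transformation of $\mathbb R^n$. With $\Omega_k=X_k^T\xi_k$, we have

$$M_{k-1}^T=(I-\Omega_k)R_k^{-1},\qquad M_k=(I+\Omega_k)R_k^{-1}.\tag{3}$$

By Lemma 1, these formulas define a rational bijection $\Psi:\mathcal G\to\mathcal G$ with $M_k=\Psi(M_{k-1})$. We call it the *reduced transport*. The frames are recovered from (2), since $U_k=M_k+M_{k-1}^T$.

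## 3. Complete Integrability of the Intrinsic Vector Transport

The singular values of $M_k[m]$ are the cosines of the principal angles between the ranges of $X_k^{(m)}$ and $X_{k+1}^{(m)}$. For a tangent vector $\xi$ at $X$, put

$$\Omega=X^T\xi,\qquad K_m=(I-X^{(m)}X^{(m)T})\xi^{(m)}.$$

Since $X^{(m)}+\xi^{(m)}=X^{(m)}(I+\Omega[m])+K_m$, the tangents of the corresponding angles are the singular values of

$$K_m(I+\Omega[m])^{-1}.\tag{4}$$

At most $r_m:=\min\{m,n-m\}$ of these angles are nonzero.

**Theorem 1.** *Along every orbit of the intrinsic transport, and for every $m\le p$, the singular values of $M_k[m]$ are independent of $k$. Moreover,*

$$\sup_k\|\xi_k\|_F^2\le2\left[(1+\|\xi_0\|_2^2)^p-1\right].$$

**Proof.** Let $M'=\Psi(M)$. Restrict (3) to leading submatrices. Since $I+\Omega[m]$ and $I-\Omega[m]$ commute, we obtain

$$M'[m]^TM'[m]=M[m]M[m]^T,\qquad M'+M^T\ \text{upper triangular}.\tag{5}$$

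This proves the first assertion.

The spectral norm $t_m$ of (4) is therefore constant along the orbit, and $t_m\le\|\xi_0\|_2$. At any point of the orbit, put $s_m=\sum_{j\le m}\|K_je_j\|^2$. In an orthonormal basis extending $X$, this is the sum of the squared entries below the diagonal of $\xi^{(m)}$. Hence $\|\xi\|_F^2\le2s_p$, and

$$\|K_me_m\|^2\le t_m^2\|(I+\Omega[m])e_m\|^2\le t_m^2(1+s_{m-1}).$$

Thus $1+s_m\le(1+t_m^2)(1+s_{m-1})$, which gives the bound. □

**Remark 1.** On $St(3,2)$, write $u=\xi_{21}$, $v=\xi_{31}$ and $w=\xi_{32}$ in an orthonormal basis extending $X$. The conserved quantities are $u^2+v^2$ and $(v^2+w^2)/(1+u^2)$. The vector $(u,v,w)=(1,0,1)$ is transported to one with $(u^2,v^2,w^2)=(\frac23,\frac13,\frac12)$. Its squared norm changes from $3$ to $13/6$, so the reverse step violates the Ring–Wirth condition.

We will show that $\Psi$ splits into independent systems, one for each passage from $M[m]$ to $M[m+1]$. Each has the following form. Fix $h>0$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with distinct positive entries. Let $\mathcal P$ be the set of matrices

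$$H=\begin{pmatrix}\Sigma&a\\b^T&c\end{pmatrix},\qquad\|a\|^2+\|b\|^2+c^2=h,\qquad\det H>0.$$

With $y=\Sigma b+ca$, we have

$$HH^T=L(a,y):=\begin{pmatrix}\Sigma^2+aa^T&y\\y^T&h-\|a\|^2\end{pmatrix}.$$

The last row of $H$ is determined smoothly by its length, its inner products with the other rows, and the sign of $\det H$. Hence $(a,y)$ identifies $\mathcal P$ with the open set $\{L\succ0\}\subset\mathbb R^{2r}$. We give $\mathcal P$ the symplectic form $\sum_i dy_i\wedge da_i$.

Let $\psi(H)$ be the unique $H'\in\mathcal P$ with

$$b'=-a,\qquad H'^TH'=HH^T.\tag{6}$$

Equivalently, $\psi$ is the reflection $(a,y)\mapsto(-a,y)$ followed by transposition. The spectral invariants of $L$ are the integrals of the classical Garnier system, for which integrable discretizations are known [13,14]. We prove the facts that we need directly.

**Lemma 2.** *Let $\mathcal N\subset\mathcal P$ be a nonempty level set of the singular values, none of which equals any $\sigma_i$. Suppose either that all of them are simple, and put $s=r$, or that the largest is double and the others are simple, and put $s=r-1$.*

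*Then $\mathcal N$ is a compact manifold of dimension $s$. The Hamiltonian vector fields of the $s$ smallest eigenvalues of $L$ commute and form a basis of each tangent space of $\mathcal N$. They are preserved by $\psi$ and by the sign changes $(a_i,b_i)\mapsto(-a_i,-b_i)$.*

**Proof.** For a symmetric matrix $G=\begin{pmatrix}G_1&g\\g^T&\gamma\end{pmatrix}$,

$$\operatorname{tr}(G\,dL)=2a^T(G_1-\gamma I)\,da+2g^Tdy.\tag{7}$$

We claim that if $G$ commutes with $L$ and (7) vanishes at a point of $\mathcal N$, then $G=\gamma I$. Indeed, (7) gives $g=0$ and $G_1a=\gamma a$. Commutation then gives $G_1y=\gamma y$ and $G_1\Sigma^2=\Sigma^2G_1$, so $G_1$ is diagonal. No pair $(a_i,y_i)$ vanishes, since otherwise $\sigma_i^2$ would be an eigenvalue of $L$. Hence $G_1=\gamma I$, as claimed.

The trace of $L$ is constant. Within the symmetric matrices of that trace, the normal space to the orthogonal conjugacy class of $L$ consists of the traceless symmetric matrices commuting with $L$. Its dimension is $r$ in the first case and $r+1$ in the second. By the claim, the map $(a,y)\mapsto L$ is transverse to this class. Hence $\mathcal N$ is a manifold of dimension $s$. It is closed and bounded in $\mathbb R^{2r}$.

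Let two functions have differentials $\operatorname{tr}(G\,dL)$ and $\operatorname{tr}(G'dL)$ at a point. By (7), their Poisson bracket is, up to sign,

$$4a^T\left[(G_1-\gamma I)g'-(G_1'-\gamma'I)g\right].$$

The vector in brackets is the upper right block of $GG'-G'G$. For a simple eigenvalue of $L$, the matrix $G$ is its spectral projector. For $\operatorname{tr}L^j$, it is $jL^{j-1}$. All these matrices commute.

The $s$ Hamiltonian fields therefore commute and preserve the spectrum, so they are tangent to $\mathcal N$. They are independent by the claim, because a nontrivial combination of $s\le r$ of these rank-one projectors is not a multiple of $I_{r+1}$.

The reflection $(a,y)\mapsto(-a,y)$ reverses the symplectic form. So does transposition, because on $\mathcal P$

$$(\Sigma b+ca)^Tda+(\Sigma a+cb)^Tdb=d\left(a^T\Sigma b-c^3/3\right).$$

Thus $\psi$ is symplectic, as are the sign changes. These maps preserve the eigenvalues of $L$, and hence their Hamiltonian fields. □

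We call $M=X^TY\in\mathcal G$ *generic* if two conditions hold. First, each $M[m]$ has exactly $r_m$ singular values below $1$. Second, for each $m<p$, the $r_m+r_{m+1}$ such values of $M[m]$ and $M[m+1]$ are all distinct.

**Theorem 2.** *Let $2\le p\le n$.*

*(a) For every $X$ and almost every $\xi\in T_XSt(n,p)$, the matrix $X^TR_X(\xi)$ is generic.*

*(b) Let $M^0$ be generic. Let $\mathcal M$ be the set of $M\in\mathcal G$ such that $M[m]$ and $M^0[m]$ have the same singular values for all $m$. Then $\mathcal M$ is a finite disjoint union of tori of dimension*

$$\ell=\sum_{m=1}^{p-1}\min\{m,n-m-1\}.$$

*The reduced transport $\Psi$ permutes these tori, and a power of $\Psi$ acts on each of them as a translation.*

*(c) Let $n\ge2p$ and $\mathcal G_1=\{M\in\mathcal G\mid\|M\|_2<1\}$. The $p(p+1)/2$ conserved singular values are functionally independent on $\mathcal G_1$. Every real-analytic $\Psi$-invariant function on $\mathcal G_1$ is functionally dependent on them.*

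**Proof.** (a) Define the polynomials

$$\chi_m(z)=\det(zI-M[m]^TM[m])/(z-1)^{m-r_m}.$$

Genericity means that $(z-1)\chi_m\chi_{m+1}$ has nonzero discriminant for each $m<p$. These discriminants are analytic in $\xi$, so one example for each $m$ suffices.

In an orthonormal basis extending $X$, and after deleting zero rows,

$$K_m=\begin{pmatrix}u^T\\B\end{pmatrix},\qquad K_{m+1}=(B\ \ v),\qquad B\in\mathbb R^{(n-m-1)\times m}.$$

The entries of $B$, $u$ and $v$ are free. Choose $B$ of full rank with distinct singular values. Choose $v$ with a nonzero component in every eigenspace of $BB^T$. By strict interlacing, $K_{m+1}$ has $r_{m+1}$ distinct positive singular values, none shared with $B$.

Now choose $u$ small and such that $K_m$ has rank $r_m$. All $r_m+r_{m+1}$ positive singular values are then distinct. By (4), a sufficiently small multiple of this $\xi$ is the required example.

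(b) The set $\mathcal M$ is compact, because it is bounded and its leading minors are positive constants.

Let $\Sigma_m$ be the diagonal matrix of the $r_m$ singular values of $M^0[m]$ below $1$. For $M\in\mathcal M$, let $P_m,Q_m\in\mathbb R^{m\times r_m}$ contain the corresponding left and right singular vectors of $M[m]$. They are unique up to simultaneous sign changes of columns, and can be chosen locally as analytic functions of $M[m]$.

Since $M[m+1]$ is a contraction, its bordering column and row are orthogonal, respectively, to the left and right singular vectors of $M[m]$ with singular value $1$. Therefore

$$M[m+1]=\begin{pmatrix}M[m]&P_ma_m\\b_m^TQ_m^T&c_m\end{pmatrix}.\tag{8}$$

This matrix is orthogonally equivalent to $I_{m-r_m}\oplus H_m$, where

$$H_m=\begin{pmatrix}\Sigma_m&a_m\\b_m^T&c_m\end{pmatrix},\qquad\det H_m=\det M[m+1]>0.$$

The singular values of $H_m$ are those in $\Sigma_{m+1}$, together with $1$ repeated $r_m+1-r_{m+1}\le2$ times. Thus $H_m$ lies in a fixed level set $\mathcal N_m$ covered by Lemma 2. Its dimension is $\min\{r_m,r_{m+1}\}=\min\{m,n-m-1\}$.

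The locally defined map

$$M\mapsto(H_1,\dots,H_{p-1})\in\mathcal N_1\times\dots\times\mathcal N_{p-1}\tag{9}$$

has a smooth local inverse. Indeed, $M[1]$ is fixed, and (8) rebuilds $M[2],\dots,M[p]$ in turn, with the required singular values and determinants. So $\mathcal M$ is a manifold of dimension $\ell$.

Pull back the vector fields of Lemma 2 by (9). They are invariant under sign changes, so the result does not depend on the choice of singular vectors. We obtain $\ell$ globally defined, commuting, pointwise independent vector fields on $\mathcal M$.

Now let $M'=\Psi(M)$. By the first relation in (5), we may choose $Q_m'=P_m$. The same relation at index $m+1$ gives $H_m'^TH_m'=H_mH_m^T$. The second relation in (5) gives $b_m'=-a_m$. These are exactly the equations (6). In the coordinates (9), $\Psi$ is therefore the product of the maps $\psi$, and it preserves all $\ell$ fields.

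The flows of these fields give a locally free action of $\mathbb R^\ell$ with open orbits. Each of the finitely many components of $\mathcal M$ is thus a compact quotient of $\mathbb R^\ell$ by a discrete subgroup, that is, a torus. A power of $\Psi$ preserves each component and commutes with the action, so it is a translation. This last step is the usual discrete Liouville argument [15].

(c) At a generic point, fix $M[m]$ and use $(a_m,y_m,h)$ as coordinates for its border. By Lemma 2, the $m$ smallest eigenvalues of $L$ are independent at fixed $h$. The sum of all $m+1$ eigenvalues is $\operatorname{tr}\Sigma_m^2+h$. The Jacobian of the conserved singular values is thus block triangular with diagonal blocks of full rank. The coefficients of the $\chi_m$ are therefore $p(p+1)/2$ independent polynomial invariants.

By Lemma 1, $\mathcal G$ is a connected cone, so $\mathcal G_1$ is connected. It remains to find one point near which there are at most $p(p+1)/2$ independent analytic invariants.

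Take the fixed point $\operatorname{diag}(d_1,\dots,d_p)$, where $1>d_1>\dots>d_p>0$. Linearizing (5) shows that diagonal perturbations are unchanged. For $i<j$, it gives

$$(\Delta_{ij},\Delta_{ji})\mapsto\left(2(d_j/d_i)\Delta_{ij}+\Delta_{ji},\,-\Delta_{ij}\right).$$

This block has eigenvalues $e^{\pm\mathrm i\varphi_{ij}}$, where $\varphi_{ij}=\arccos(d_j/d_i)$.

No nontrivial integer combination $\sum k_{ij}\varphi_{ij}$ is constant in $d$. Otherwise, take the largest $j$ that occurs and differentiate in $d_j$. This gives

$$\sum_{i<j}k_{ij}(d_i^2-d_j^2)^{-1/2}\equiv0,$$

which is impossible because the terms have distinct singularities. Hence, for almost every $d$, no such combination lies in $2\pi\mathbb Z$. For such $d$, the polynomial invariants of the linearization are generated by the $p$ diagonal entries and one quadratic form for each pair $i<j$.

Ziglin's lemma [16] states that, given $q$ functionally independent analytic germs, there are $q$ polynomials in them whose lowest-order homogeneous parts are functionally independent. The lowest-order part of a $\Psi$-invariant germ is invariant under the linearization. Hence $q\le p+p(p-1)/2$. □

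## 4. Two Intrinsic Momentum Methods

We now take $f(X)=-\operatorname{tr}(X^TAX)$ in (1), with $p<n$. The matrix $A$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $v_1,\dots,v_n$. We insert $A$ and a damping factor into (2):

$$X_{k+1}=AX_kU_k-\beta X_{k-1},\qquad X_{k+1}\in St(n,p).\tag{10}$$

For triangular $U_k$, the case $A=I$, $\beta=1$ is the intrinsic transport, and the case $\beta=0$ is orthogonal iteration.

The polar retraction $(X+\xi)(I+\xi^T\xi)^{-1/2}$ leads to (2) with $U_k$ symmetric positive definite. With that choice, (10) is a damped form of the Moser–Veselov recurrence [8]. For earlier uses of damped constrained integrators in optimization, see [17].

**Lemma 3.** *Let $X,Z\in St(n,p)$ and $0\le\beta<1$, and write $Y=AXU-\beta Z$.*

*(a) Exactly one upper triangular $U$ gives $Y\in St(n,p)$ and $X^TAY\in\mathcal G$. It is analytic in $(X,Z)$.*

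*(b) Exactly one symmetric positive definite $U$ gives $Y\in St(n,p)$. It is continuous in $(X,Z,\beta)$.*

**Proof.** (a) Work in an orthonormal basis extending $Q_f(AX)$. The entries of $Y$ below the diagonal must equal those of $-\beta Z$, and its other entries are free. The condition $X^TAY\in\mathcal G$ says that the leading minors of $Y$ are positive.

Suppose that the first $m-1$ columns have been found. Write $Y^{(m)}=\binom TK$ with $T$ square. The block $K$ is prescribed, and $\|K\|_2\le\beta<1$. We need $T^TT=I-K^TK\succ0$ and $\det T>0$. The first $m-1$ columns of $T$ already have the correct Gram matrix, so these conditions determine its last column uniquely and analytically.

(b) The constraint is the algebraic Riccati equation

$$U(X^TA^2X)U-\beta\left(UX^TAZ+Z^TAXU\right)=(1-\beta^2)I.$$

A Riccati equation of this form with positive definite quadratic coefficient and right-hand side has a unique positive definite solution, which depends continuously on the data [18]. □

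**Algorithm 1** (Intrinsic QR momentum method)

1. Choose $\beta\in(0,1)$ and $X_0,X_1\in St(n,p)$.
2. For $k=1,2,\dots$, compute $X_{k+1}$ by (10), with $U_k$ from Lemma 3(a).

**Algorithm 2** (Intrinsic polar momentum method)

1. Choose $\beta\in[0,1)$ and $X_0\in St(n,p)$. Set $U_0=(X_0^TA^2X_0)^{-1/2}$ and $X_1=AX_0U_0$.
2. For $k=1,2,\dots$, compute $X_{k+1}$ by (10), with $U_k$ from Lemma 3(b).

Each step needs one product $AX_k$ and the solution of a $p\times p$ matrix equation. The iterates do not change when $A$ is multiplied by a positive number. The matrix $J=A^{-1}$ appears only in the analysis.

**Lemma 4.** *For Algorithm 1 and $m\le p$, put*

$$\Pi_k=I-X_k^{(m)}X_k^{(m)T},\qquad\Gamma_k=\Pi_kJ\Pi_{k+1},\qquad B_k=\Pi_kJX_{k-1}^{(m)}.$$

*Then $\Pi_kJX_{k+1}^{(m)}=-\beta B_k$, and*

$$\Gamma_k\Gamma_k^T=\Gamma_{k-1}^T\Gamma_{k-1}+(1-\beta^2)B_kB_k^T.\tag{11}$$

*In particular, every singular value of $\Gamma_k$ is nondecreasing in $k$.*

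**Proof.** Apply $\Pi_kJ$ to the first $m$ columns of (10). Since $U_k$ is upper triangular, this gives the first identity. Hence

$$\Gamma_k\Gamma_k^T=\Pi_kJ^2\Pi_k-\beta^2B_kB_k^T,\qquad\Gamma_{k-1}^T\Gamma_{k-1}=\Pi_kJ^2\Pi_k-B_kB_k^T.$$

Subtracting proves (11). □

For $A=I$, the singular values of $\Gamma_k$ in $(0,1)$ are the cosines of the nonzero principal angles in Theorem 1. Thus damping makes each conserved quantity monotone.

## 5. Global Convergence and Acceleration

### 5.1. Global Convergence of the QR Method

**Theorem 3.** *Let $A\succ0$ have distinct eigenvalues, and let $p<n$ and $0<\beta<1$. For every $(X_0,X_1)$, Algorithm 1 converges to a matrix $X_*$ whose columns are eigenvectors of $A$. For almost every $(X_0,X_1)$,*

$$X_*=[\pm v_1,\dots,\pm v_p],\qquad\limsup_{k\to\infty}\|X_k-X_*\|_F^{1/k}\le\varrho<1.$$

*Here $\varrho$ is the largest modulus of a root of $z^2-(1+\beta)\rho z+\beta$, and $\rho=\max_{i\le p}\lambda_{i+1}/\lambda_i$. In particular, $\varrho=\sqrt\beta$ whenever $\sqrt\beta$ is at least the Chebyshev factor $\rho/(1+\sqrt{1-\rho^2})$.*

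**Proof.** Take traces in (11) and sum over $k$. Since $\|\Gamma_k\|_F\le\|J\|_F$, we obtain $B_k\to0$ for every $m$.

Let $(X,Y)$ be a limit point of $(X_k,X_{k+1})$. By Lemma 4, $J$ interchanges the ranges of $X^{(m)}$ and $Y^{(m)}$. Both are invariant under $J^2$, and hence under its positive square root $J$. They therefore coincide.

Since this holds for every $m$, the columns of $X$ are eigenvectors and $Y=X\operatorname{diag}(\pm1)$. The leading minors of $X^TAY$ are nonnegative, so $Y=X$. Thus $X_{k+1}-X_k\to0$, and the sequence has finitely many limit points. It follows that it converges.

Let $\Phi(X_{k-1},X_k)=(X_k,X_{k+1})$ denote the iteration map. Complete $X_*$ to an eigenbasis, with eigenvalues $\mu_1,\dots,\mu_n$ in that order. The entries $X_{ji}$ with $j>i$ are local coordinates near $X_*$. At the fixed point, $U=(1+\beta)\operatorname{diag}(\mu_1,\dots,\mu_p)^{-1}$.

A variation of $U$ contributes nothing below the diagonal to first order. The linearization of (10) is therefore

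$$\Delta_{k+1,ji}=(1+\beta)\frac{\mu_j}{\mu_i}\Delta_{k,ji}-\beta\Delta_{k-1,ji},\qquad i\le p,\ j>i.\tag{12}$$

If $\mu_j<\mu_i$, both characteristic roots lie inside the unit circle, and their largest modulus is nondecreasing in $\mu_j/\mu_i$. If $\mu_j>\mu_i$, one root exceeds $1$ and the other lies in $(0,1)$.

So every limit other than $[\pm v_1,\dots,\pm v_p]$ gives a hyperbolic fixed point whose local stable manifold has measure zero. The map $\Phi$ is analytic on the connected manifold $St(n,p)^2$, and (12) shows that its Jacobian is not identically zero. Preimages of null sets are therefore null. Almost every orbit thus avoids these finitely many stable manifolds.

At the remaining fixed points, the spectral radius of (12) is $\varrho$. The roots have modulus $\sqrt\beta$ when $(1+\beta)\rho\le2\sqrt\beta$, which is the stated condition. □

### 5.2. Acceleration of the Polar Method on a Ball of Optimal Radius

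Let $f_*$ be the minimum of $f$. Let $\Theta_0$ denote the principal angles between the range of $X_0$ and $\operatorname{span}\{v_1,\dots,v_p\}$.

**Theorem 4.** *Let $A\succ0$ satisfy $\lambda_1\le\sqrt2\lambda_n$ and $\delta:=1-\lambda_{p+1}/\lambda_p>0$. Suppose that $D_0:=\|\sin\Theta_0\|_F^2<1$. Then, for every $\beta\in[0,1)$ and $k\ge0$, Algorithm 2 satisfies*

$$f(X_k)-f_*\le6(1+\nu)^{-k}\left(f(X_0)-f_*\right),\qquad\nu=\frac{(1-D_0)(1-\beta^2)}{9+3(1-\beta)^2/\delta}.$$

*In particular, if $0<\delta_0\le\delta$ and $\beta=1-\sqrt{\delta_0}$, then $\nu\ge(1-D_0)\sqrt{\delta_0}/12$. There is a starting point with $D_0=1$ from which the method does not converge to a minimizer.*

**Remark 2.** The conditioning hypothesis plays the role of a step-size bound. For any nonzero $A\succeq0$, it holds for $A+3\lambda_1I$, whose relative gap is at least $(\lambda_p-\lambda_{p+1})/(4\lambda_1)$. Estimates of $\|A\|_2$ and of the gap within constant factors therefore suffice for acceleration.

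**Proof.** We may assume that $A$ is diagonal and $\lambda_1=1$. Then $J=\operatorname{diag}(j_1,\dots,j_n)$ with $1\le j_i\le\sqrt2$. Put $J_1=J[p]$, and write $X_k=\binom{C_k}{S_k}$ with $C_k$ square. Thus $\|S_0\|_F^2=D_0$.

*Step 1: Energy.* Let $T_k=X_k^TJX_{k+1}$. Since $T_0=U_0$ and $T_k+\beta T_{k-1}^T=U_k$, every $T_k$ is symmetric. Put $B_0=0$ and $B_k=(I-X_kX_k^T)JX_{k-1}$ for $k\ge1$. For all $k\ge0$,

$$JX_{k+1}=X_kT_k-\beta B_k,\qquad JX_k=X_{k+1}T_k+B_{k+1}.\tag{13}$$

With $G_k=X_k^TJ^2X_k$, this gives

$$G_{k+1}=T_k^2+\beta^2B_k^TB_k,\qquad G_k=T_k^2+B_{k+1}^TB_{k+1}.\tag{14}$$

Let $e_k=\operatorname{tr}G_k-\operatorname{tr}J_1^2$, $q_k=\|B_k\|_F^2$ and $E_{-1}=e_0$. Then

$$E_k:=e_k+\beta^2q_k=e_{k+1}+q_{k+1},\qquad E_{k-1}-E_k=(1-\beta^2)q_k.\tag{15}$$

The numbers $\pi_i=(X_kX_k^T)_{ii}$ lie in $[0,1]$ and sum to $p$. Hence

$$e_k=\sum_{i\le p}(j_p^2-j_i^2)(1-\pi_i)+\sum_{l>p}(j_l^2-j_p^2)\pi_l.$$

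The same formula holds for $f(X_k)-f_*$ with $-\lambda_i$ in place of $j_i^2$. On $[1/\sqrt2,1]$, the derivative of $\lambda^{-2}$ has modulus between $2$ and $4\sqrt2$. Also $j_{p+1}^2-j_p^2\ge2\delta$ and $j_n^2-j_1^2\le1$. It follows that

$$2(f(X_k)-f_*)\le e_k\le4\sqrt2(f(X_k)-f_*),\qquad e_k\ge2\delta\|S_k\|_F^2,\qquad e_0\le D_0.\tag{16}$$

By (14)–(16), $T_k^2\succeq(1-q_{k+1})I\succeq(1-D_0)I\succ0$ for every $\beta\in[0,1)$. The symmetric matrix $T_k$ is continuous in $\beta$ and equals $U_k\succ0$ when $\beta=0$. Therefore $T_k\succ0$ for every $\beta$.

*Step 2: The iterates stay in the ball.* We use a second conserved quantity of the undamped recurrence, of the type of Uhlenbeck's integrals for the Neumann system; see [8,9].

Let $W_k=B_kX_k^T-X_kB_k^T$. By (13) and the symmetry of $T_k$,

$$-\beta W_k=JX_{k+1}X_k^T-X_kX_{k+1}^TJ,\qquad W_{k+1}=JX_kX_{k+1}^T-X_{k+1}X_k^TJ.$$

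For $i\le p<l$, put $x=(X_{k+1}X_k^T)_{il}$ and $y=(X_kX_{k+1}^T)_{il}$. Then

$$(W_{k+1})_{il}^2-\beta^2(W_k)_{il}^2=(j_iy-j_lx)^2-(j_ix-j_ly)^2=(j_l^2-j_i^2)(x^2-y^2).$$

Define $w_k=\sum_{i\le p<l}(W_k)_{il}^2/(j_l^2-j_i^2)\ge0$. Summing, and using $C_k^TC_k+S_k^TS_k=I$, gives

$$w_{k+1}-\beta^2w_k=\|C_{k+1}S_k^T\|_F^2-\|C_kS_{k+1}^T\|_F^2=\|S_k\|_F^2-\|S_{k+1}\|_F^2.$$

Thus $\|S_k\|_F^2+w_k$ is nonincreasing. Since $w_0=0$,

$$\|S_k\|_F^2\le D_0\quad\text{for all }k.\tag{17}$$

*Step 3: A cross term.* By (17), $C_k$ is invertible. Put $\omega=1/(1-D_0)$ and $t=\sqrt{\omega-1}$, and define

$$N_k=C_k^{-1}(I_p\ \ 0)B_k,\qquad z_k=\operatorname{tr}(G_k^{1/2}N_k).$$

Since $X_k^TB_k=0$, we have $N_k=\Xi_kB_k$ with $\Xi_k=C_k^{-1}(I_p\ \ 0)-X_k^T$. Moreover, $\Xi_k\Xi_k^T=(C_k^TC_k)^{-1}-I$. Hence $\|\Xi_k\|_2\le t$ and $\|\Xi_k\|_F^2\le\omega\|S_k\|_F^2$. Using $G_k\preceq2I$ and (16), we obtain

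$$\|N_k\|_F\le t\sqrt{q_k},\qquad z_k^2\le\omega e_kq_k/\delta.\tag{18}$$

The first $p$ rows of (13) read $J_1C_{k+1}=C_k(T_k-\beta N_k)$ and $J_1C_k=C_{k+1}(T_k+N_{k+1})$. Therefore

$$(T_k-\beta N_k)(T_k+N_{k+1})=C_k^{-1}J_1^2C_k.$$

Taking traces and using (14) gives

$$E_k=\beta\operatorname{tr}(T_kN_k)-\operatorname{tr}(T_kN_{k+1})+\beta\operatorname{tr}(N_kN_{k+1})+\beta^2q_k+q_{k+1}.$$

If $T\succeq0$ and $T^2\preceq G$, then $T\preceq G^{1/2}$, and so $\|G^{1/2}-T\|_F^2\le\operatorname{tr}(G-T^2)$. By (14), it follows that

$$\|G_k^{1/2}-T_k\|_F^2\le q_{k+1},\qquad\|G_{k+1}^{1/2}-T_k\|_F^2\le q_k.$$

Together with (18) and $2t+t^2\le2\omega-1$, these estimates give

$$\begin{aligned}E_k&\le\beta z_k-z_{k+1}+(2t+t^2)\sqrt{q_kq_{k+1}}+q_k+q_{k+1}\\&\le\beta z_k-z_{k+1}+\tfrac32\omega(q_k+q_{k+1}).\end{aligned}\tag{19}$$

*Step 4: Contraction.* Let $\kappa=(1-\beta)^2/\delta$. By (18), $(1-\beta)|z_k|\le\frac12E_k+\frac12\omega\kappa q_k$. Hence (19) yields

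$$z_k-z_{k+1}\ge\tfrac12E_k-\tfrac12\omega(3+\kappa)(q_k+q_{k+1}).$$

Define $V_k=E_{k-1}+E_k+6\nu z_k$. Since $3\nu\omega(3+\kappa)=1-\beta^2$, Equation (15) gives

$$V_k-V_{k+1}\ge3\nu E_k.$$

By (15) and (18), we also have

$$6\nu|z_k|\le3\nu\sqrt{\omega/\delta}\,(e_k+q_k)\le\frac{2\sqrt\kappa}{3+\kappa}E_{k-1}\le E_{k-1}.$$

Thus $E_k\le V_k\le3E_{k-1}$, and therefore $V_k\ge(1+\nu)V_{k+1}$. Since $V_0=2e_0$, we get $e_k\le2(1+\nu)^{-k}e_0$. The stated bound now follows from (16) and $4\sqrt2<6$.

Finally, $X_0=[v_1,\dots,v_{p-1},v_{p+1}]$ has $D_0=1$, is not a minimizer, and gives $X_k=X_0$ for all $k$. □

## 6. Conclusions

The intrinsic QR transport does not preserve length, but it preserves every principal angle between the nested column spans. These invariants bound its iterates and make its reduced dynamics completely integrable. For the symmetric eigenvalue problem, damping turns conservation laws of this kind into Lyapunov functions that replace both scaling and line search.

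The convergence results rely on the structure of the eigenvalue problem and do not cover unscaled CG methods for general objectives. The nonasymptotic bound is proved only for the polar method. Whether Algorithm 1 satisfies a comparable bound from a random start remains open.
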